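\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Ca}{\mathcal{C}^{\alpha}}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{{\bar\alpha}}
\newcommand{\HC}{$(\mathrm{C}_\alpha)$}
\newcommand{\HU}{$(\mathrm{U}_\alpha)$}
\newcommand{\HP}{$(\mathrm{P}_\alpha)$}
\newcommand{\HT}[1]{$(\mathrm{T}_{#1})$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Optimal convergence rates for Filippov approximations of discontinuous
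Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Filippov approximation of a discounted Hamilton-Jacobi-Bellman equation which jumps across a
hyperplane of $\R^N$, $N\geq2$, interpolates the two Hamiltonians in a layer of width $\e$. We
determine how fast it converges to the minimal Ishii solution. Suppose that the Hamiltonians are
convex and coercive in the gradient, bounded and Lipschitz in $x$, and that the interpolation
profile goes monotonically from $0$ to $1$ on a bounded interval. Then the optimal uniform rate is
$\e^{1/2}$ in general, and $\e^{2/3}$ for locally uniformly convex Hamiltonians. It is also
$\e^{2/3}$, whatever $r$ is, for the superlinear Hamiltonians $\lambda u+d_i(x)^r|p|^r-f_i(x)$ of
Chasseigne, Reis and Sastre-Gomez with $\inf d_i>0$. For this family, with bounded coefficients of
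H\"older regularity $0<\alpha\leq2$, the optimal exponent is $2\alpha/(2+\alpha)$, and we also find
the optimal exponent for profiles with algebraic tails. If the costs are merely continuous,
convergence can be arbitrarily slow.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Stability is one of the basic strengths of viscosity solutions. For continuous Hamiltonians it
comes with an estimate, since the comparison principle turns a uniform error in the equation into a
uniform error in the solution; see \cite{BCD}. A discontinuous Hamiltonian is never a uniform limit
of continuous ones, so this argument does not measure the error made by smoothing it. We refer to
\cite{BC} for the general theory of equations with discontinuities.

Here the discontinuity lies on $\Hy=\{x_N=0\}$, which separates $\Omega_1=\{x_N>0\}$ from
$\Omega_2=\{x_N<0\}$, and the equations are
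\begin{equation}\label{eq:limit}
 H_i(x,u,Du):=\lambda u+K_i(x,Du)=0\quad\text{in }\Omega_i,\qquad i=1,2,
\end{equation}
with $\lambda>0$ and $K_i$ convex and coercive in the gradient.

\medskip
\noindent\textsc{The Filippov approximation} ---
Problem \eqref{eq:limit}, completed by Ishii's conditions on $\Hy$, may have many solutions.
Barles, Briani and Chasseigne \cite{BBC} identified the smallest one, $U^-$, as a value function.
They also considered the continuous equation
\begin{equation}\label{eq:fil}
 \varphi(x_N/\e)\,H_1(x,u_\e,Du_\e)+\big(1-\varphi(x_N/\e)\big)H_2(x,u_\e,Du_\e)=0
 \quad\text{in }\R^N,
\end{equation}
where the \textbf{profile} $\varphi:\R\to[0,1]$ is continuous, with $\varphi(-\infty)=0$ and
$\varphi(+\infty)=1$. For compact control sets, they proved that $u_\e\to U^-$
\cite[Section 6]{BBC}. Chasseigne, Reis and Sastre-Gomez \cite{CRS} extended the theory to
unbounded controls. Their last result, \cite[Theorem 6.3]{CRS}, is the convergence of $u_\e$ to
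$U^-$ for the superlinear example
\begin{equation}\label{eq:power}
 K_i(x,p)=d_i(x)^r|p|^r-f_i(x).
\end{equation}

Neither convergence theorem gives a rate, and we know of no error estimate for \eqref{eq:fil}, from
above or from below, in the literature. Estimates do exist for other approximations of
discontinuous equations and junction problems, such as finite differences and vanishing viscosity
\cite{DE,GK,Mo}. Qualitative limits of more complicated thin structures are studied in \cite{AT}.

\medskip
\noindent\textsc{Main results of the paper} ---
If $\varphi$ is constant on each side of a bounded interval, the equation is modified only in a
layer of width $O(\e)$. As the solutions are uniformly Lipschitz, one might expect an error of
order $\e$ for Lipschitz data. This is false, and the true orders are as follows.

\smallskip
\noindent\textit{Let $N\geq2$, let the data be bounded in $x$ with H\"older regularity $\alpha$,
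and let $\varphi$ go monotonically from $0$ to $1$ on a bounded interval. Then
$\|u_\e-U^-\|_\infty\leq C\e^\theta$, with $\theta$ given by the table below. In each class there
are fixed data for which $\|u_\e-U^-\|_\infty\geq c\,\e^\theta$ for all small $\e$.}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Hamiltonians & regularity & $\theta$ & $\theta$ for $\alpha=1$\\ \hline
convex and coercive & $0<\alpha\leq1$ & $\alpha/(1+\alpha)$ & $1/2$\\
also locally uniformly convex & $0<\alpha\leq1$ & $2\alpha/(2+\alpha)$ & $2/3$\\
\eqref{eq:power} with $r\geq1$, $\inf d_i>0$ & $0<\alpha\leq2$ & $2\alpha/(2+\alpha)$ & $2/3$
\end{tabular}
\end{center}

Here $\alpha=1$ means Lipschitz and $\alpha=2$ means $C^{1,1}$. The upper bounds are
Theorems~\ref{thm:convex}, \ref{thm:uc} and \ref{thm:power}, and only the second uses the
monotonicity of $\varphi$. The lower bounds, Theorem~\ref{thm:lower}, hold for \emph{every}
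profile, so no choice of $\varphi$ improves the exponents. In particular, for \eqref{eq:power},
first order convergence holds for $C^{1,1}$ data and can fail in each $C^{1,\beta}$ with
$\beta<1$. If the $f_i$ are only continuous, as in \cite{CRS}, there is no rate at all
(Corollary~\ref{cor:norate}).

For \eqref{eq:power} we also treat profiles whose tails decay like $|y|^{-\gamma}$. The optimal
exponent is then
\begin{equation}\label{eq:theta}
 \theta(\alpha,\gamma)=\min\Big\{\frac{2\alpha}{2+\alpha},\
 \frac{\ba\gamma}{\ba+\gamma}\Big\},\qquad \ba:=\min\{\alpha,1\}.
\end{equation}
For instance, a hyperbolic tangent profile gives $\e^{2/3}$ for Lipschitz data, without a
logarithmic loss, whereas an arctangent profile gives $\e^{1/2}$ even for smooth data.

Our upper bounds allow superlinear Hamiltonians, hence unbounded controls. They do not cover the
growth in $x$ which is also permitted in \cite{CRS}.

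\medskip
\noindent\textsc{Where the exponents come from} ---
A trajectory moving along $\Hy$ can use the cheaper of the two running costs at each instant. In
\eqref{eq:fil}, changing sides means crossing the layer. We build a slalom in which the cheaper
side alternates every $\ell$ units of length, the two costs differing by $\ell^\alpha$. Ignoring
the gates costs $\ell^\alpha$ per unit length. Following them requires a slope $\e/\ell$, which
costs $\e/\ell$ in general and $(\e/\ell)^2$ for the Euclidean norm. Balancing these quantities
gives the two exponents.

The general upper bound uses mollified subsolutions, a device which is standard since the work of
Krylov; see \cite{BJ}. The balance $\ell+\e/\ell$ is also the one behind the rate $\e^{1/2}$ of Han
and Jang \cite{HJ} in multiscale periodic homogenization. To reach $2\alpha/(2+\alpha)$, the terms
which are linear in the slope must cancel. We obtain this by modifying trajectories in the
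uniformly convex case, and by a change of variables which barely expands distances in the case
\eqref{eq:power}. For $\alpha>1$ the latter includes a second order correction, an idea borrowed
from Kuiper's corrugations \cite{Ku}.

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $N\geq2$, $\lambda>0$ and $0<\e\leq1$. We write $x=(x',x_N)$, denote by $D'$ the
gradient in $x'$, and set $[t]_h=\max\{-h,\min\{t,h\}\}$. Positive constants $C,c$ may depend on
the data and on the profile, but not on $\e$ or on the auxiliary scales. The space $\Ca$ is
$C_b^{0,\alpha}$ if $0<\alpha\leq1$, and $C_b^{1,\alpha-1}$ if $1<\alpha\leq2$.

\subsection{Main assumptions}

The three classes of Hamiltonians are the following. In each case, $K_1$ and $K_2$ are defined on
$\R^N\times\R^N$.
\begin{itemize}
\item[\HC] $0<\alpha\leq1$. Each $K_i$ is convex in $p$ and tends to $+\infty$ as $|p|\to\infty$,
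 uniformly in $x$. For every $R$, the functions $K_i(\cdot,p)$, $|p|\leq R$, form a bounded subset
 of $\Ca$.
\item[\HU] \HC{} holds, and for every $R$ there is $c_R>0$ such that $K_i(x,p)-c_R|p|^2$ is convex
 on $\{|p|\leq R\}$ for all $x$ and $i$.
\item[\HP] $0<\alpha\leq2$, and $K_i$ is given by \eqref{eq:power} with $r\geq1$,
 $d_i,f_i\in\Ca$ and $\inf d_i>0$.
\end{itemize}
Notice that \HP{} implies $(\mathrm C_\ba)$. Under \HC, convexity makes $K_i$ Lipschitz in $p$ on
bounded sets, uniformly in $x$. The tails of a profile are measured by
\[
 \tau(y):=\sup_{s\geq y}\max\{1-\varphi(s),\varphi(-s)\},\qquad y>0 .
\]
\begin{itemize}
\item[\HT{\gamma}] If $0<\gamma<\infty$: $\tau(y)\leq Cy^{-\gamma}$. If $\gamma=\infty$:
 $\tau(1)=0$.
\end{itemize}
Any profile whose transition takes place on a bounded interval satisfies \HT{\infty} after a
rescaling of $\e$. For $\gamma=\infty$ we read $1/\gamma=0$ and $\ba\gamma/(\ba+\gamma)=\ba$.

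\subsection{Viscosity solutions}

Assume \HC. We set
\[
 K^\mu=\mu K_1+(1-\mu)K_2,\qquad K_\e(x,p)=K^{\varphi(x_N/\e)}(x,p).
\]
We use the following classical facts on convex coercive Hamiltonians which are bounded and
uniformly continuous for bounded $p$; see \cite[Chapters II and III]{BCD}. Equation
\eqref{eq:fil} has a unique bounded uniformly continuous viscosity solution $u_\e$. It satisfies
$|u_\e|\leq C_0:=\lambda^{-1}\max_i\|K_i(\cdot,0)\|_\infty$ and is $L$-Lipschitz, with $L$
independent of $\e$. A Lipschitz function is a viscosity subsolution if and only if it is a
subsolution almost everywhere. Hence, for $w$ bounded and Lipschitz and $\kappa\geq0$, comparison
gives
\begin{equation}\label{eq:comp}
 \lambda w+K_\e(x,Dw)\leq\kappa\ \text{ a.e.}\quad\Longrightarrow\quad w\leq u_\e+\kappa/\lambda .
\end{equation}
Finally, for any $\kappa>0$, every sufficiently fine mollification of $u_\e$ satisfies the
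inequality on the left of \eqref{eq:comp} everywhere.

\subsection{The minimal solution}

The tangential Hamiltonian of \cite{BBC} is $H_T=\lambda u+K_T$, where (see \cite{BBCI,BC})
\[
 K_T(x',p')=\min_{s\in\R}\ \max_{i=1,2}K_i\big((x',0),(p',s)\big).
\]

\begin{definition}\label{def:S}
We denote by $\Sub$ the set of bounded Lipschitz \textbf{stratified subsolutions}, that is, of
bounded Lipschitz $w:\R^N\to\R$ such that $\lambda w+K_i(x,Dw)\leq0$ a.e.\ in $\Omega_i$ for
$i=1,2$, and
\[
 \lambda w(x',0)+K_T\big(x',D'w(x',0)\big)\leq0\quad\text{for a.e. }x'\in\R^{N-1}.
\]
We set $U^-:=\sup\{w:w\in\Sub\}$.
\end{definition}

The function $U^-$ is bounded, because $-C_0\in\Sub$ and the $K_i$ are bounded below. In the
setting of \cite{BBC} it is the minimal Ishii solution: that solution belongs to $\Sub$ by
\cite[Theorems 2.3 and 2.5]{BBC}, and dominates $\Sub$ by the comparison result
\cite[Theorem 4.1]{BBC}. Our proofs use only Definition~\ref{def:S}. They show that $u_\e\to U^-$
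for every profile, so $U^-$ is also the limit in \cite[Theorem 6.3]{CRS} whenever both sets of
assumptions hold.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All our examples have the form
\begin{equation}\label{eq:ex}
 K_i(x,p)=\|p\|^r-f_i(x),\qquad r\geq1,
\end{equation}
where the $f_i$ are nonnegative, bounded and uniformly continuous, and $\|\cdot\|$ is either the
Euclidean norm or
\[
 |p|_*:=\max\{|p'|,|p_N|\}.
\]
The definitions of $u_\e$ and $U^-$, and property \eqref{eq:comp}, apply to such data. With the
Euclidean norm, \eqref{eq:ex} is \eqref{eq:power} with $d_i\equiv1$. It satisfies the assumptions
of \cite[Section 6]{CRS} if $r>1$ and $\lambda\geq1$, and it is uniformly convex if $r=2$. For
$r=1$ and either norm, it comes from a problem with compact controls as in \cite{BBC}.

\begin{theorem}\label{thm:lower}
Let $r\geq1$ and $0<\alpha\leq2$. Set $\theta=2\alpha/(2+\alpha)$ for the Euclidean norm, and
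$\theta=\alpha/(1+\alpha)$ for the norm $|\cdot|_*$. There are nonnegative $f_1,f_2\in\Ca$ and a
point $x_*\in\Hy$ with the following property. For every profile $\varphi$ there is $c>0$ such
that, for all small $\e$,
\[
 \sup_{\Hy}\,(u_\e-U^-)\geq c\,\e^\theta
 \qquad\text{and}\qquad
 (u_\e-U^-)(x_*)\geq \frac{c\,\e^\theta}{|\log\e|^2}.
\]
\end{theorem}

\subsection{A single slalom}

Fix a smooth $\zeta:\R\to\R$ with $\zeta=1$ on $[0,1]$ and $\zeta(t+2)=-\zeta(t)$. Let $V\geq0$ be
a primitive of $\zeta^3$, and let $f_0=\lambda V+|\zeta|^{3r}$. Both functions are $4$-periodic
and of class $C^2$. We regard them as functions of $x_1$. For either norm,
\[
 \lambda V+\|DV\|^r=f_0\ \text{ in }\R^N,\qquad DV=e_1\ \text{ for }0\leq x_1\leq1 .
\]

Fix also $\omega\in C_c^\infty((0,1))$ with $0\leq\omega\leq1$ and $\int\omega=1/2$. Let
$0<A\leq1$, and let $J=[t_J,t_J+2j\ell]$ with $j\geq1$ an integer. The \textbf{slalom} on $J$ with
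step $\ell$ and amplitude $A$ is the pair of functions
\[
 g_1(t)=A\sum_{n=0}^{j-1}\omega\Big(\frac{t-t_J}{\ell}-2n\Big),\qquad g_2(t)=g_1(t-\ell).
\]
Their supports are disjoint and contained in $J$. Moreover,
\begin{equation}\label{eq:gates}
 \int g_1=\int g_2=m:=\frac{A|J|}{4},\qquad
 \Big|\int_{-\infty}^t(g_1-g_2)\Big|\leq A\ell\,\mathbf 1_J(t).
\end{equation}

\begin{lemma}\label{lem:slalom}
Let $(g_1,g_2)$ be a slalom on $J\subset[0,1/2]$, and suppose that $f_i(x)\geq f_0(x_1)+g_i(x_1)$
for $i=1,2$. Assume that $A\ell^2\leq\e^2$ for the Euclidean norm, or that $A\ell\leq\e$ for the
norm $|\cdot|_*$. Then
\[
 u_\e\geq V+cA|J|\quad\text{on }\{x_1=1/2\},
\]
where $c>0$ depends only on $\lambda$, $r$ and $\varphi$.
\end{lemma}

\begin{proof}
Since $\varphi$ is uniformly continuous, the sets $\{\varphi\leq1/3\}$ and $\{\varphi\geq2/3\}$
are at positive distance. Choose a Lipschitz function $\psi:\R\to[0,1]$ equal to $0$ on the first
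and to $1$ on the second. Then $\psi\leq3\varphi$ and $1-\psi\leq3(1-\varphi)$. Below, $\psi$ and
$\varphi$ are evaluated at $x_N/\e$.

For $0\leq x_1\leq1$, define
\[
 E(t)=\frac A8\mathbf 1_J(t)+\frac m2,\qquad
 W(x)=\int_0^{x_1}\big(\psi g_1(t)+(1-\psi)g_2(t)-E(t)\big)\,dt .
\]
By \eqref{eq:gates}, $W=0$ for $x_1\in\{0,1\}$ and $W=m/4$ for $x_1=1/2$. Also $E\leq1$ and
\[
 |W|\leq m\leq 2E,\qquad |\partial_1W|\leq9E,\qquad
 |\partial_NW|\leq C\frac{A\ell}{\e}\mathbf 1_J .
\]
Thus $|\partial_NW|^2\leq CE$ in the Euclidean case, and $|\partial_NW|\leq C$ in the other case.

Let $z=\delta e^{-\lambda x_1/r}W$ for $0\leq x_1\leq1$ and $z=0$ elsewhere. This is a bounded
Lipschitz function, and $|Dz|\leq1/2$ if $\delta>0$ is small. For both norms we have, a.e.\ in the
strip,
\[
 \|e_1+Dz\|^r\leq1+r\,\partial_1z+C\delta^2E .
\]
In the Euclidean case this is Taylor's formula, since $|Dz|^2\leq C\delta^2E$. In the other case it
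follows from $|e_1+Dz|_*=1+\partial_1z$. As
$\lambda z+r\partial_1z=\delta re^{-\lambda x_1/r}\partial_1W$, we obtain
\[
 \lambda(V+z)+\|D(V+z)\|^r\leq f_0+3\delta r\big(\varphi g_1+(1-\varphi)g_2\big)
 -\big(\delta re^{-\lambda/r}-C\delta^2\big)E .
\]
For small $\delta$, depending only on $\lambda,r,\varphi$, the right-hand side is at most
$\varphi f_1+(1-\varphi)f_2$. Outside the strip, $V$ is a subsolution because $f_i\geq f_0$. By
\eqref{eq:comp}, $u_\e\geq V+z$, which gives the result.
\end{proof}

\subsection{Combining the scales}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell_n=2^{-n}$. For $n\geq n_0$, with $n_0\geq2$ large enough, choose pairwise disjoint
intervals $J_n'\subset[0,1/2]$ of lengths $2\ell_n\lceil2^nn^{-2}\rceil$. Let also
$J_n=[4n,4n+1/2]$. On each of $J_n$ and $J_n'$ we place a slalom with step $\ell_n$ and amplitude
$\ell_n^\alpha$. We define $f_i$ as $f_0$ plus the $i$-th functions of all these slaloms.

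The bumps $\ell^\alpha\omega(\cdot/\ell)$, $\ell\leq1$, are bounded in $\Ca$, and those we use have
pairwise disjoint supports. Hence $f_i\in\Ca$ and $\min\{f_1,f_2\}=f_0$. It follows that
$K_T(x',p')=|p'|^r-f_0(x_1)$. The trace of any $w\in\Sub$ is therefore a subsolution of an equation
in $\R^{N-1}$ which $V$ solves. By comparison,
\begin{equation}\label{eq:UV}
 U^-\leq V\quad\text{on }\Hy .
\end{equation}

Given a small $\e$, let $n$ be the first integer with $\ell_n^\alpha\leq\e^\theta$. Then
$n_0\leq n\leq C|\log\e|$ and $\ell_n^\alpha\geq c\,\e^\theta$. For $A=\ell_n^\alpha$, the
inequality $\ell_n^\alpha\leq\e^\theta$ is exactly the smallness assumption of
Lemma~\ref{lem:slalom}, for either norm. Applying the lemma to $J_n$, after a translation by
$4ne_1$, and using \eqref{eq:UV}, we get the first estimate. Applying it to $J_n'$, whose length
is at least $2n^{-2}$, we get the second one with $x_*=e_1/2$.
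\end{proof}

The same lemma shows that no rate can be added to \cite[Theorem 6.3]{CRS} under its hypotheses.

\begin{corollary}\label{cor:norate}
Let $r\geq1$, and let $\rho(\e)>0$ tend to $0$ as $\e\to0$. There are nonnegative, bounded,
uniformly continuous $f_1,f_2$ such that, for $K_i=|p|^r-f_i$ and every profile,
\[
 (u_\e-U^-)(e_1/2)\,/\,\rho(\e)\longrightarrow+\infty\quad\text{as }\e\to0 .
\]
\end{corollary}

\begin{proof}
For $n\geq2$, place on $[2^{-n},2^{1-n}]$ a slalom of amplitude $2^{-n}$. Choose the steps $\ell_n$
decreasing to $0$ so fast that $\rho\leq8^{-n}$ on $(0,\ell_n]$, and add the slaloms to $f_0$ as
above. The $f_i$ are uniformly continuous and \eqref{eq:UV} still holds. If
$\ell_{n+1}\leq\e\leq\ell_n$, Lemma~\ref{lem:slalom} applies to the slalom of index $n+1$. The
error at $e_1/2$ is then at least $c\,4^{-n}\geq c\,2^n\rho(\e)$.
\end{proof}

\subsection{The effect of the tails}

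\begin{proposition}\label{prop:tail}
Let $r\geq1$, $0<\alpha\leq2$ and $0<\gamma<\infty$. Assume that
$1-\varphi(y)\geq c(1+|y|)^{-\gamma}$ on $\R$. There are positive $f_1,f_2\in\Ca$, smooth if
$\alpha\geq1$, such that for $K_i=|p|^r-f_i$ and all small $\e$,
\[
 u_\e-U^-\geq c\,\e^{\ba\gamma/(\ba+\gamma)}\quad\text{on }\Hy .
\]
\end{proposition}

\begin{proof}
Take $f_1=1+\frac12\sgn(x_N)|\tanh x_N|^\ba$ and $f_2=3$. Each $w\in\Sub$ satisfies
$\lambda w\leq f_1$ in $\overline\Omega_1$, so $\lambda U^-\leq1$ on $\Hy$. On the other hand,
\[
 \varphi(x_N/\e)f_1+\big(1-\varphi(x_N/\e)\big)f_2-1
 \geq\tfrac12\sgn(x_N)|\tanh x_N|^\ba+1-\varphi(x_N/\e).
\]
Let $h=\e^{\gamma/(\ba+\gamma)}$, and fix $y_1>0$ with $\varphi\leq1/4$ on $(-\infty,-y_1]$. The
right-hand side is at least $1/4$ for $x_N\leq-\e y_1$, and at least $c-C\e^\ba$ on $[-\e y_1,0]$.
It is at least $c(\e/h)^\gamma=ch^\ba$ on $[0,h]$, and at least $ch^\ba$ for $x_N\geq h$. So the
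constant $(1+ch^\ba)/\lambda$ is a subsolution of \eqref{eq:fil} for small $\e$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds for convex Hamiltonians}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now show that the slalom is the worst case, beginning with the classes \HC{} and \HU.

\subsection{The general case}

\begin{theorem}\label{thm:convex}
Assume \HC. For every profile and every $0<h\leq1$,
\[
 \|u_\e-U^-\|_\infty\leq C\big(h^{\alpha/(1+\alpha)}+\tau(h/\e)\big).
\]
In particular $u_\e\to U^-$ uniformly, and under \HT{\infty} the error is at most
$C\e^{\alpha/(1+\alpha)}$.
\end{theorem}

\begin{proof}
Set $\ell=h^{1/(1+\alpha)}$ and $\kappa=\ell^\alpha+\tau(h/\e)$, so that $h\leq\ell$ and
$h/\ell=\ell^\alpha\leq\kappa$. The subscript $\ell$ denotes mollification at scale $\ell$ in the
variable $x'$ only.

\smallskip
\noindent\textbf{Step 1:} $u_\e\leq U^-+C\kappa$. Let $W=(u_\e)_\ell$. Then $W$ is $L$-Lipschitz
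and $D'W$ is $(C/\ell)$-Lipschitz in $\R^N$. Since $\varphi(x_N/\e)$ does not depend on $x'$,
Jensen's inequality and \HC{} give
\begin{equation}\label{eq:W}
 \lambda W+K_\e(x,DW)\leq C\kappa\quad\text{a.e.}
\end{equation}
We remove the layer by setting
\[
 w(x)=W(x\pm he_N)-W(x',\pm h)+W(x',0)\quad\text{for }\pm x_N\geq0 .
\]
This function is Lipschitz, its trace is $W(\cdot,0)$, and
$|Dw(x)-DW(x\pm he_N)|\leq Ch/\ell$. By \eqref{eq:W} and the definition of $\tau$, we have
$\lambda w+K_i(x,Dw)\leq C\kappa$ a.e.\ in $\Omega_i$.

Next, \eqref{eq:W} at the point $(x',t)$, with $|t|\leq h$, yields
\[
 \lambda W(x',0)+\min_{|s|\leq L}K^\mu\big((x',0),(D'W(x',0),s)\big)\leq C\kappa
 \quad\text{for }\mu=\varphi(t/\e).
\]
By continuity this holds for all such $(x',t)$. Every $\mu\in[0,1]$ lies within $\tau(h/\e)$ of one
of these values, so the inequality holds for all $\mu\in[0,1]$, with a larger $C$. Since $K^\mu$ is
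affine in $\mu$ and convex in $s$, the minimax theorem gives
$\lambda W(x',0)+K_T(x',D'W(x',0))\leq C\kappa$. Thus $w-C\kappa\in\Sub$, while
$|w-u_\e|\leq C\kappa$.

\smallskip
\noindent\textbf{Step 2:} $U^-\leq u_\e+C\kappa$. Let $v\in\Sub$. Replacing $v$ by
$\max\{v,-C_0\}\in\Sub$ and using coercivity, we may assume $|v|+|Dv|\leq C$. Let $\pi(x')$ be the
smallest minimizer in the definition of $K_T(x',D'v(x',0))$. It is measurable and bounded, and
\begin{equation}\label{eq:pi}
 \lambda v(x',0)+K_i\big((x',0),(D'v(x',0),\pi(x'))\big)\leq0\quad\text{a.e.},\qquad i=1,2 .
\end{equation}
We insert a layer by setting
\begin{equation}\label{eq:insert}
 w(x)=v_\ell\big(x-[x_N]_h\,e_N\big)+[x_N]_h\,\pi_\ell(x').
\end{equation}
Up to an error $h|D\pi_\ell|\leq Ch/\ell$, the gradient of $w$ equals $Dv_\ell(x\mp he_N)$ for
$\pm x_N>h$, and $(D'v_\ell(x',0),\pi_\ell(x'))$ for $|x_N|<h$. We apply Jensen's inequality to
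the inequalities in $\Omega_i$ in the first case, and to \eqref{eq:pi} in the second. This gives
$\lambda w+K_\e(x,Dw)\leq C\kappa$ a.e. By \eqref{eq:comp}, $v\leq w+C\kappa\leq u_\e+C\kappa$.

The last two assertions follow by taking $h=\sqrt\e$ and $h=\e$.
\end{proof}

\subsection{The uniformly convex case}

\begin{theorem}\label{thm:uc}
Assume \HU, and let $\varphi$ be nondecreasing and satisfy \HT{\infty}. Then
\[
 \|u_\e-U^-\|_\infty\leq C\e^{2\alpha/(2+\alpha)} .
\]
\end{theorem}

We compare two approximate problems. Fix $\e_1,\e_2\in(0,\e]$, write $u=u_{\e_1}$, and set
\[
 \ell=\e^{2/(2+\alpha)},\qquad \kappa=\ell^\alpha=\e^2/\ell^2,\qquad\text{so that }
 \e\leq\ell\leq\kappa .
\]
For $z=(\mu,v)\in[0,1]\times\R^N$, define
\[
 \Lambda(x,z)=\max_{|p|\leq L}\big\{p\cdot v-K^\mu(x,-p)\big\}-\lambda u(x),
\]
and let $P(x,z)$ be the maximizer. The function $\Lambda$ is convex in $z$, and $\alpha$-H\"older
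in $x$ uniformly in $z$. By \HU, with $c=c_L$,
\begin{equation}\label{eq:strong}
 p\cdot v-K^\mu(x,-p)-\lambda u(x)\leq\Lambda(x,z)-c\,|p-P(x,z)|^2\quad\text{for }|p|\leq L .
\end{equation}
Adding two instances of \eqref{eq:strong} gives
\begin{equation}\label{eq:Pholder}
 |P(x,z)-P(\bar x,z)|\leq C|x-\bar x|^{\alpha/2}.
\end{equation}
We call $\int\Lambda(Y,\mu,\dot Y)\,dt$ the \emph{cost} of a curve $Y(\cdot)$ with \emph{weight}
$\mu(\cdot)$. By mollifying $u$ and taking for $p$ the opposite of its gradient, we see that every
Lipschitz curve satisfies
\begin{equation}\label{eq:subopt}
 u(Y(a))-u(Y(b))\leq\int_a^b\Lambda\big(Y,\varphi(Y_N/\e_1),\dot Y\big)\,dt .
\end{equation}
The main point is that this remains almost true with $\e_2$ in place of $\e_1$.

\begin{lemma}\label{lem:surgery}
Let $R>0$. If $0\leq b-a\leq1$ and $X:[a,b]\to\R^N$ is $R$-Lipschitz, then
\[
 u(X(a))-u(X(b))\leq\int_a^b\Lambda\big(X,\varphi(X_N/\e_2),\dot X\big)\,dt+C\kappa ,
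\]
where $C$ depends only on $R$ and the data.
\end{lemma}

\begin{proof}
Give $X$ the weight $\mu=\varphi(X_N/\e_2)$, and let $\Sigma=\{|x_N|\leq\e\}$. On an interval in
whose interior $X$ avoids $\Sigma$, the claim follows from \eqref{eq:subopt}. On an interval of
length at most $\ell$ it is trivial. Let $s_0$ be the first time at which $X\in\Sigma$, and let
$s_{j+1}$ be the first such time in $[s_j+\ell,b]$, as long as there is one. By the two preceding
remarks, we may assume that $a=s_0$ and that $b>a$ is the last of the $s_j$.

We shall modify $X$ until its weight is the one in \eqref{eq:subopt}.

\smallskip
\noindent\textbf{Step 1: segments and loops.} We consider two kinds of arcs. Both have constant
weight and endpoints in $\Sigma$.
\begin{itemize}
\item A \emph{segment} has constant velocity and lasts between $\ell/3$ and $3\ell$.
\item A \emph{loop} lies in $\{x_N\geq\e\}$ with weight $1$, or in $\{x_N\leq-\e\}$ with weight
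 $0$. It begins and ends with straight parts of duration $\ell/3$, which have the same velocity,
 tangent to $\Hy$.
\end{itemize}
We claim that on $[s_j,s_{j+1}]$ the curve can be replaced by a segment, or by a segment followed
by a loop, with the same endpoints and speed at most $R$. The cost increases by at most
$C\kappa(s_{j+1}-s_j)$.

If $s_{j+1}-s_j\leq3\ell$, we replace $(\mu,\dot X)$ by its average. Freezing $x$ changes $\Lambda$
by $O(\kappa)$, and Jensen's inequality gives the claim.

Otherwise, let $s$ be the last time in $[s_j,s_j+\ell]$ at which $X\in\Sigma$, and let
$T=s_{j+1}-s>2\ell$. On $(s,s_{j+1})$ the curve stays on one side of $\Sigma$. Its weight is
constant there, and its mean velocity $v$ is tangent to $\Hy$. Let $I$ be the cost of this arc.
Keeping the weight, we replace the arc by three pieces: velocity $v$ for a time $2\ell/3$; a copy
of the arc, shrunk in space and time by the factor $1-\ell/T$; and velocity $v$ for a time
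$\ell/3$. The endpoints and the duration are unchanged.

At corresponding times, the copy and the arc have the same velocity and are at distance $O(\ell)$.
So the copy costs at most $(1-\ell/T)I+C\kappa T$. By Jensen's inequality, the straight pieces
cost at most $\ell(I/T+CT^\alpha)$. As $\ell T^\alpha\leq\kappa T$, the total is at most
$I+C\kappa T$. Finally we average the weight and the velocity on $[s_j,s+\ell/3]$, at an extra cost
$C\kappa\ell$. This produces a segment, and the remaining part is a loop.

\smallskip
\noindent\textbf{Step 2: adjusting the heights.} We now have at most $3/\ell$ consecutive arcs,
defined on intervals $[t_k,t_{k+1}]$ of lengths $T_k\geq\ell/3$. Let $x_k$ be the position at time
$t_k$, and let $\eta_k=x_k\cdot e_N$. Put $z_k=(\mu_k,v_k)$, where $\mu_k$ is the weight of arc $k$
and $v_k$ is the projection on $\Hy$ of its initial velocity. Choose $y_k\in[-\e,\e]$ with
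$\varphi(y_k/\e_1)=\mu_k$. For a loop we take $y_k=\eta_k=\eta_{k+1}$.

We leave the loops unchanged, and we project each segment on the corresponding plane
$\{x_N=y_k\}$. By the definition of $P$,
\[
 \Lambda(x_k,\mu_k,v_k+\xi e_N)\geq\Lambda(x_k,z_k)+\xi P_N(x_k,z_k)\quad\text{for all }\xi\in\R .
\]
Hence the cost of arc $k$ increases by at most
\begin{equation}\label{eq:inc1}
 -(\eta_{k+1}-\eta_k)P_N(x_k,z_k)+C\kappa T_k .
\end{equation}
All weights are now correct, but the height jumps from $y_{k-1}$ to $y_k$ at each interior time
$t_k$.

\smallskip
\noindent\textbf{Step 3: removing the jumps.} Let $y(\cdot)$ go monotonically from $y_{k-1}$ to
$y_k$ on $[0,\ell/6]$, with $|\dot y|\leq C\e/\ell$. We require it to rest, during the middle third
of this interval, at a height where $\varphi(\cdot/\e_1)=(\mu_{k-1}+\mu_k)/2$. As $\varphi$ is
monotone,
\[
 \varphi(y(t)/\e_1)=(1-\vartheta(t))\mu_{k-1}+\vartheta(t)\mu_k ,
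\]
with $0\leq\vartheta\leq1$ and $\vartheta=1/2$ on the middle third. If $\mu_{k-1}=\mu_k$, we take
$\vartheta\equiv1/2$.

Delete the last $\int(1-\vartheta)$ units of time of arc $k-1$ and the first $\int\vartheta$ units
of arc $k$. In their place insert the arc with velocity
$(1-\vartheta)v_{k-1}+\vartheta v_k+\dot y\,e_N$ and weight $\varphi(y/\e_1)$. It joins the two
remaining pieces exactly. The deletions at different nodes do not overlap, because
$T_k\geq\ell/3$.

To compare the costs we freeze $x=x_k$, with a total error $C\kappa\ell$. Let
$P^-=P(x_k,z_{k-1})$ and $P^+=P(x_k,z_k)$. By \eqref{eq:strong}, the running cost of the inserted
arc exceeds $(1-\vartheta)\Lambda(x_k,z_{k-1})+\vartheta\Lambda(x_k,z_k)$ by at most
\begin{multline*}
 \max_{p\in\R^N}\big\{\dot y\,p_N-c(1-\vartheta)|p-P^-|^2-c\,\vartheta|p-P^+|^2\big\}\\
 =\dot y\big((1-\vartheta)P_N^-+\vartheta P_N^+\big)+\frac{\dot y^2}{4c}
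 -c\,\vartheta(1-\vartheta)|P^+-P^-|^2 .
\end{multline*}
The integral of the first term differs from $(y_k-\eta_k)P_N^+-(y_{k-1}-\eta_k)P_N^-$ by at most
$C\e|P^+-P^-|$. Thanks to the rest period, the integral of the last term is at most
$-c\,\ell|P^+-P^-|^2/72$. By Young's inequality and $\e^2/\ell=\kappa\ell$, the cost increases by
at most
\begin{equation}\label{eq:inc2}
 (y_k-\eta_k)P_N(x_k,z_k)-(y_{k-1}-\eta_k)P_N(x_k,z_{k-1})+C\kappa\ell .
\end{equation}

\smallskip
\noindent\textbf{Step 4: summation.} We add \eqref{eq:inc1} and \eqref{eq:inc2} over $k$ and
collect the terms containing $z_k$. The two missing end terms are $O(\e)$, so the total increase is
at most
\[
 \sum_k(y_k-\eta_{k+1})\big(P_N(x_k,z_k)-P_N(x_{k+1},z_k)\big)+C\kappa .
\]
By \eqref{eq:Pholder}, the $k$-th term is at most
$C\e T_k^{\alpha/2}\leq C\e\ell^{\alpha/2-1}T_k=C\kappa T_k$. We have therefore built a Lipschitz
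curve $Y$, with weight $\varphi(Y_N/\e_1)$, whose cost exceeds that of $X$ by at most $C\kappa$.
Its endpoints are within $2\e$ of those of $X$, and \eqref{eq:subopt} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Let $R$ bound the subgradients of all the functions $K^\mu(x,\cdot)$ on $\{|p|\leq L\}$, and set
$l(x,v)=\Lambda(x,\varphi(x_N/\e_2),v)+\lambda u(x)$. By convex duality,
\[
 K_{\e_2}(x,p)=\max_{|v|\leq R}\{-p\cdot v-l(x,v)\}\quad\text{for }|p|\leq L .
\]
Being $L$-Lipschitz, $u_{\e_2}$ solves the corresponding Bellman equation with compact controls. By
uniqueness, $u_{\e_2}(x)$ is the infimum of $\int_0^\infty l(X,\dot X)e^{-\lambda t}dt$ over the
$R$-Lipschitz curves starting at $x$. For such a curve, Lemma~\ref{lem:surgery} gives
\[
 \Theta(t):=u(X(t))-u(x)+\int_0^t\Lambda\big(X,\varphi(X_N/\e_2),\dot X\big)\,ds
 \geq-C\kappa(1+t).
\]
Consequently,
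\[
 \int_0^\infty l(X,\dot X)e^{-\lambda t}dt-u(x)
 =\lambda\int_0^\infty\Theta(t)e^{-\lambda t}dt\geq-C\kappa .
\]
Thus $u_{\e_1}\leq u_{\e_2}+C\kappa$ for all $\e_1,\e_2\in(0,\e]$. We take one of these parameters
equal to $\e$, let the other tend to $0$, and use Theorem~\ref{thm:convex}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The superlinear example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Hamiltonians \eqref{eq:power} are not uniformly convex when $r>2$. Their isotropy allows a
different argument, which also covers smoother data and profiles with tails.

\begin{theorem}\label{thm:power}
Assume \HP{} and \HT{\gamma}, with $0<\alpha\leq2$ and $0<\gamma\leq\infty$. Let
$\theta=\theta(\alpha,\gamma)$ be given by \eqref{eq:theta}. Then
\[
 -C\e^{\ba\gamma/(\ba+\gamma)}\leq u_\e-U^-\leq C\e^{\theta}\quad\text{in }\R^N .
\]
\end{theorem}

If the minimum in \eqref{eq:theta} is attained by the first term, the exponent $\theta$ is optimal
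by Theorem~\ref{thm:lower}. This is always the case when $\gamma=\infty$. Otherwise it is optimal
for the profiles of Proposition~\ref{prop:tail}.

\subsection{First reductions}

The left inequality follows from Step 2 in the proof of Theorem~\ref{thm:convex}. Indeed,
\eqref{eq:pi} now holds with $\pi=0$, so we can use \eqref{eq:insert} with $\pi=0$ and without
mollification. This gives $U^-\leq u_\e+C(h^\ba+\tau(h/\e))$. We take
$h=\e^{\gamma/(\ba+\gamma)}$, or $h=\e$ if $\gamma=\infty$.

For the right inequality, set
\[
 F_i(x,s)=\frac{f_i(x)-\lambda s}{d_i(x)^r}.
\]

\begin{lemma}\label{lem:auto}
Let $w$ be bounded and Lipschitz, and let $\kappa\geq0$. If $|Dw|^r\leq F_i(x,w)+\kappa$ a.e.\ in
$\Omega_i$ for $i=1,2$, then $w\leq U^-+C\kappa$.
\end{lemma}

\begin{proof}
After subtracting $C\kappa$ from $w$, we may assume that $\kappa=0$. Let $x\in\Hy$. On a closed
half-ball of $\overline\Omega_i$ centred at $x$, the Lipschitz constant of $w$ is at most
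$F_i(x,w(x))^{1/r}+o(1)$ as the radius tends to $0$. So the trace satisfies
$|D'w|^r\leq F_i(x,w)$ a.e.\ for both $i$, and $w\in\Sub$.
\end{proof}

Let $\delta\in(0,1]$ be a constant to be fixed. Since $u_\e$ and $U^-$ are bounded, we may assume
$\e\leq\delta$ and write
\begin{equation}\label{eq:kappa}
 \e=\delta\kappa^{1/\theta},\qquad 0<\kappa\leq1,\qquad
 \frac1\theta=\max\Big\{\frac1\alpha+\frac12,\ \frac1\ba+\frac1\gamma\Big\}.
\end{equation}
Let $u$ be a sufficiently fine mollification of $u_\e$. Then $|u-u_\e|\leq\kappa$, $|u|\leq C_0$,
$|Du|\leq L$, and
\begin{equation}\label{eq:eik}
 |Du|^r\leq mF_1(x,u)+(1-m)F_2(x,u)+\kappa,\qquad
 m(x):=\frac{\varphi d_1^r}{\varphi d_1^r+(1-\varphi)d_2^r},
\end{equation}
where $\varphi=\varphi(x_N/\e)$. Notice that $1-m(x)\leq C\tau(x_N/\e)$ in $\Omega_1$, and
$m(x)\leq C\tau(-x_N/\e)$ in $\Omega_2$. By Lemma~\ref{lem:auto}, it is enough to find a Lipschitz
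function $w$ such that
\begin{equation}\label{eq:goal}
 |w-u|\leq C\kappa,\qquad |Dw|^r\leq F_i(x,w)+C\kappa\ \text{ a.e.\ in }\Omega_i,\quad i=1,2 .
\end{equation}
Both constructions below are symmetric in the two half-spaces, so we check the gradient bound only
in $\Omega_1$.

\subsection{H\"older and Lipschitz data}

Here $\alpha\leq1$ and $\delta=1$. If $\gamma>2$, then \HT{2} holds and gives the same $\theta$. We
may thus assume $\gamma\leq2$, so that $\e=h\kappa^{1/\gamma}$ with $h:=\kappa^{1/\alpha}$.

The sign of $G(x):=F_2(x,u(x))-F_1(x,u(x))$ indicates the cheaper side, and $G$ is bounded in
$\Ca$. We push the interface towards that side by setting
\[
 Z(x)=\sgn G(x)\,\min\big\{h,\sqrt\kappa\,\dist(x,\{G=0\})\big\},\qquad
 Y(x)=x+[Z(x)-x_N]_h\,e_N ,
\]
with $\dist(x,\emptyset)=\infty$. The function $Z$ is $\sqrt\kappa$-Lipschitz. Let $w=u\circ Y$;
then $|w-u|\leq Lh\leq L\kappa$.

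Write $p=Du(Y(x))$. At almost every $x$, the gradient $Dw$ is either $p$ or $(p',0)+p_NDZ$. In both
cases, the Cauchy--Schwarz inequality gives
\[
 |Dw|\leq\sqrt{1+\kappa}\;|p| .
\]
Since $|Y-x|^\alpha\leq\kappa$, we deduce from \eqref{eq:eik} that
\[
 |Dw|^r\leq F_1(x,w)+(1-m(Y))\,G(x)+C\kappa .
\]
It remains to bound the middle term when $x\in\Omega_1$ and $G(x)>\kappa$. In that case
$Z-x_N\leq h$, and hence $Y_N\geq Z$. Moreover,
\[
 \sqrt\kappa\,\dist(x,\{G=0\})\geq c\sqrt\kappa\,G^{1/\alpha}\geq c\,h\,G^{1/2}.
\]
As $G$ is bounded and $\gamma\leq2$, it follows that
$Z\geq c\,h\,G^{1/\gamma}=c\,\e\,(G/\kappa)^{1/\gamma}$. By \HT{\gamma},
\[
 (1-m(Y))\,G\leq CG\,\tau(Z/\e)\leq C\kappa .
\]
This proves \eqref{eq:goal}, and Theorem~\ref{thm:power} for $\alpha\leq1$. \qed

\subsection{Smoother data}

Now let $1<\alpha\leq2$. The slope of the displaced interface may be much larger than
$\sqrt\kappa$, so the stretching has to be compensated by a second displacement. Also, the cheaper
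side depends on $u$, for which we have only a Lipschitz bound. We therefore treat the value $s$ of
the unknown as an independent variable. In this subsection the constants $C$ do not depend on
$\delta$, provided $\delta$ is small.

\smallskip
\noindent\textbf{Step 1: the displacements.} Let $I=[-C_0-1,C_0+1]$. Let $\tilde F_i$ be the
mollification of $F_i$ in $x$, at scale $\kappa^{1/\alpha}$ and with an even kernel. On
$\R^N\times I$, with derivatives taken in $(x,s)$,
\begin{equation}\label{eq:moll}
 |\tilde F_i-F_i|\leq C\kappa,\qquad |\tilde F_i|+|D\tilde F_i|\leq C,\qquad
 |D^2\tilde F_i|\leq C\kappa^{1-2/\alpha}.
\end{equation}
On this set we define
\[
 g=\tilde F_2-\tilde F_1,\qquad M=\max\{\tilde F_1,\tilde F_2,\kappa\},\qquad \nu=M^{2/r}.
\]
Then $\kappa\leq M\leq C$, and $\nu$ has pointwise Lipschitz constant at most $CM^{2/r-1}$. Put
$t_0=1+\sup|g|$ and
\[
 Z(t)=\frac{4\e t}{\kappa}\Big(1+\frac{t^2}{\kappa^2}\Big)^{\frac{1}{2\gamma}-\frac12},\qquad
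 \Gamma(t)=\int_0^t(Z')^2,\qquad h=Z(t_0).
\]
Both functions are odd, and $0<Z'(t)\leq C(\e/\kappa)(1+|t|/\kappa)^{1/\gamma-1}$. We claim that,
for $|t|\leq t_0$,
\begin{gather}
 h\leq C\delta\kappa,\qquad (\kappa+|t|)Z'(t)\leq C\delta\kappa,\qquad
 |\Gamma(t)|\leq C\delta|Z(t)|,\label{eq:Z1}\\
 |\Gamma(t)|\leq C\delta^2\kappa^{2/\alpha},\label{eq:Z2}\\
 t\,\tau\big(Z(t)/(2\e)\big)\leq C\kappa\quad\text{if }t\geq\kappa .\label{eq:Z3}
\end{gather}
The first two bounds in \eqref{eq:Z1} follow from $\e\leq\delta\kappa^{1+1/\gamma}$. They give
$Z'\leq C\delta$, hence the third. For \eqref{eq:Z2}, we have
\[
 |\Gamma(t)|\leq\frac{C\e^2}{\kappa}\int_0^{t_0/\kappa}(1+y)^{2/\gamma-2}\,dy .
\]
If $\gamma>2$, the integral is bounded and we use $\e\leq\delta\kappa^{1/\alpha+1/2}$. If
$\gamma\leq2$, the right-hand side is at most
$C\e^2\kappa^{-2/\gamma}(1+|\log\kappa|)\leq C\delta^2\kappa^2(1+|\log\kappa|)$, which suffices
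because $\alpha>1$. Finally, \eqref{eq:Z3} follows from \HT{\gamma}, since
$Z(t)\geq2\e(t/\kappa)^{1/\gamma}$ for $t\geq\kappa$.

\smallskip
\noindent\textbf{Step 2: definition of $w$.} On $\R^N\times I$, set
\[
 \Psi(x,s)=x+[Z(g)-x_N]_h\,e_N-\Gamma(g)D_xg,\qquad
 \Phi(x,s)=u(\Psi(x,s))-\Gamma(g)\,\nu\,\partial_sg .
\]
By \eqref{eq:moll} and \eqref{eq:Z2},
\begin{equation}\label{eq:small}
 |\Gamma(g)|\,(1+|D^2g|)\leq C\delta^2\kappa,\qquad
 |\Gamma(g)|\,M^{2/r-1}\leq C\delta^2\kappa M^{1/r-1}\leq C\delta^2 .
\end{equation}
Together with \eqref{eq:Z1}, this shows that $|\Psi-x|+|\Phi-u(x)|\leq C\delta\kappa$. It also
shows that $\Phi$ is $C$-Lipschitz in $x$ and $C\delta$-Lipschitz in $s$. For small $\delta$, the
map $\Phi(x,\cdot)$ sends $I$ into itself and is $\frac12$-Lipschitz. Let $w(x)$ be its fixed
point. Then $w$ is $C$-Lipschitz and $|w-u|\leq C\kappa$.

From now on, all functions of $(x,s)$ are evaluated at $(x,w(x))$. We write
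\[
 G=g(x,w(x)),\qquad Y=\Psi(x,w(x)),\qquad p=Du(Y),\qquad q=Dw(x),\qquad Q=|q| .
\]

\smallskip
\noindent\textbf{Step 3: the bound on $p$.} Let $x\in\Omega_1$. By \eqref{eq:eik} and
\eqref{eq:moll},
\[
 |p|^r\leq\tilde F_1+(1-m(Y))\,G+C\kappa .
\]
If $G>\kappa$, then $Y_N\geq Z(G)-C\Gamma(G)\geq Z(G)/2$ for small $\delta$, by \eqref{eq:Z1}.
Using \eqref{eq:Z3}, we get in all cases
\begin{equation}\label{eq:p}
 |p|^r\leq\tilde F_1+C\kappa .
\end{equation}
In particular $\tilde F_1\geq-C\kappa$. To prove \eqref{eq:goal}, it is thus enough to show that,
for a.e.\ $x\in\Omega_1$,
\[
 \Delta:=Q^r-\max\{\tilde F_1,\kappa\}\leq C\kappa .
\]
By \eqref{eq:p}, $\Delta\leq Q^r-|p|^r+C\kappa$. We may therefore assume that $Q>|p|$ and
$\Delta>0$. Then $\kappa\leq Q^r$ and $\Delta\leq Q^r$.

\smallskip
\noindent\textbf{Step 4: the bound on $q$.} Introduce
\[
 \xi=DG=D_xg+q\,\partial_sg,\qquad \beta=Z'(G),\qquad
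 a=\beta\,(p\cdot D_xg+\nu\,\partial_sg),\qquad b=p_N\mathbf 1_{\{|Z(G)-x_N|<h\}} .
\]
By \eqref{eq:Z1}, $\beta\leq C\delta$ and $\beta|G|\leq C\kappa$. We differentiate the identity
$w=\Phi(x,w)$ and use $\Gamma'(G)=\beta^2$. Almost everywhere,
\begin{equation}\label{eq:q}
 q=p-b\,e_N-\beta(a-b)\,\xi+\mathcal R ,
\end{equation}
where $\mathcal R$ collects the terms containing the undifferentiated factor $\Gamma(G)$. By
\eqref{eq:small} and $M\leq C$,
\[
 |\mathcal R|\leq C\kappa M^{1/r-1}\leq CM^{1/r}.
\]
Since $|p|+\nu\leq CM^{1/r}$ by \eqref{eq:p}, formula \eqref{eq:q} gives $Q\leq CM^{1/r}$. Hence
$M^{2/r-1}\leq CM^{1/r-1}\leq CQ^{1-r}$. Also, $|t^2-1|\leq C|t^r-1|$ for bounded $t\geq0$, which
we apply to $t=QM^{-1/r}$. We obtain
\begin{equation}\label{eq:aux}
 \begin{gathered}
 |\mathcal R|\leq C\kappa Q^{1-r}\leq CQ,\\
 |Q^2-\nu|\leq CQ^{1-r}|Q^r-M|\leq CQ^{1-r}(\Delta+|G|).
 \end{gathered}
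\end{equation}

Take the scalar product of \eqref{eq:q} with $2q$. As
$2q\cdot(p-be_N)\leq Q^2+|p-be_N|^2=Q^2+|p|^2-b^2$, we find
\[
 Q^2-|p|^2\leq-b^2-2(a-b)\,\beta\,q\cdot\xi+2Q|\mathcal R| .
\]
By the definitions of $\xi$ and $a$,
\[
 \beta\,q\cdot\xi=a+\beta\,(q-p)\cdot D_xg+\beta\,(Q^2-\nu)\,\partial_sg ,
\]
and $|q-p|\leq C(|a|+|b|)+|\mathcal R|$ by \eqref{eq:q}. The correction by $\Gamma$ was chosen to
make the leading part negative definite:
\[
 -b^2-2a(a-b)=-a^2-(a-b)^2\leq-\tfrac13(a^2+b^2).
\]
Therefore
\[
 Q^2-|p|^2\leq-\tfrac13(a^2+b^2)
 +C\beta\,(|a|+|b|)\big(|a|+|b|+|\mathcal R|+|Q^2-\nu|\big)+2Q|\mathcal R| .
\]
For small $\delta$, Young's inequality absorbs all the terms containing $a$ or $b$. By
\eqref{eq:aux}, we are left with
\[
 Q^2-|p|^2\leq C\beta^2(Q^2-\nu)^2+CQ|\mathcal R|
 \leq CQ^{2-2r}(\delta^2\Delta^2+\kappa^2)+C\kappa Q^{2-r}.
\]
Since $|p|\leq Q$, we have $Q^r-|p|^r\leq CQ^{r-2}(Q^2-|p|^2)$. Recalling that
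$\kappa,\Delta\leq Q^r$, we conclude that
\[
 \Delta\leq Q^r-|p|^r+C\kappa\leq CQ^{-r}(\delta^2\Delta^2+\kappa^2)+C\kappa
 \leq C\delta^2\Delta+C\kappa .
\]
We now fix $\delta$ small enough to get $\Delta\leq C\kappa$. This proves \eqref{eq:goal} with
$\kappa=(\e/\delta)^\theta$, and completes the proof of Theorem~\ref{thm:power}. \qed

\end{document}
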